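# THE COST OF DRIVING THE SMOOTHING PARAMETER TO ZERO IN NON-DIFFERENTIABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive smoothing treats a Lipschitz function $f:\mathbb R^n\to\mathbb R$, bounded below, by passing a stationarity test for its local average $f_\varepsilon$ at ever smaller $\varepsilon$. We ask how the number of evaluations grows with $K=\log_2(1/\varepsilon)$ when $n$ and the tolerance $\gamma$ are fixed.

A deterministic algorithm passes the test with $O(K^{(n+1)/2})$ values of $f$. At the same cost it locates, to within $\varepsilon$, a point from which $f$ decreases at rate at most $\gamma$. For $n\ge2$ and small $\gamma$, the exponent $(n+1)/2$ is optimal among deterministic algorithms for this second task.

For $n\ge4$ and small $\gamma$, every algorithm, even a randomized one, needs $K^{(\lfloor n/2\rfloor+3)/4-o(1)}$ evaluations to pass the test, or merely to find a Goldstein stationary point. In that range no implementation of adaptive smoothing can guarantee bounded work for each halving of $\varepsilon$.

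## 1. INTRODUCTION

Algorithms for Lipschitz functions usually replace the generalised gradient [1] by a version smeared over an $\varepsilon$-neighbourhood [2]. Mayne and Polak [3] proposed averaging $f$ over a cube of half-side $\varepsilon$, computing a point at which the gradient of the average $f_\varepsilon$ is small, and continuing from that point with a smaller $\varepsilon$. They showed that accumulation points are stationary, and discussed implementation by quadrature and by Monte-Carlo sampling.

They did not estimate the work involved. The appeal of the scheme is that each stage starts from the result of the previous one. Since a Lipschitz condition is invariant under change of scale, one may hope that every halving of $\varepsilon$ costs about the same. The total would then be of order $K=\log_2(1/\varepsilon)$.

Later work does not decide whether this is possible. The randomized methods of [4-6] need work proportional to $1/\varepsilon=2^K$; see [7] for a lower bound in the dimension-free setting. The lower bounds of [8-10] concern growth with the dimension or the tolerance. In fixed dimension with exact evaluations, the only lower bound known to us that grows as $\varepsilon\to0$ is the bound of order $K$ due to Kornowski and Shamir [11], who also asked for dimension-dependent lower bounds.

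We show that the hope is unfounded, and that the cost is a power of $K$ whose exponent grows linearly with $n$. For fixed $n$ and a fixed tolerance $\gamma\le10^{-6}/n$, the results are as follows, with powers of $\log K$ omitted from the lower bounds.

| Task | Upper bound | Lower bound |
|---|---|---|
| Come within $\varepsilon$ of a point of slope at most $\gamma$ | $K^{(n+1)/2}$ | $K^{(n+1)/2}$ (deterministic, $n\ge2$) |
| Pass the test of [3], or find a Goldstein stationary point | $K^{(n+1)/2}$ | $K^{(\lfloor n/2\rfloor+3)/4}$ (randomized, $n\ge4$) |

The source of the exponent is best seen by starting from $n=1$. Two evaluations then show whether a steep descent can leave an interval, and bisection costs $O(K)$. When $n\ge2$, the boundary of a region can only be sampled, and the sampling errors accumulate over the $K$ stages. The relative mesh must therefore be about $1/K$. A change of direction by an angle $\theta$ alters the slope only by about $\theta^2$, so this mesh is needed only on a cap of radius $K^{-1/2}$. The result is $K^{(n-1)/2}$ evaluations per stage.

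Our algorithm develops the trapping methods introduced for smooth functions in [12-14]; its new feature is the graded mesh. The lower bounds lengthen a gradient by adding transverse oscillations on successive scales. That device goes back to Nash [15] and was used on nested cubes in [16]. We also use resisting oracles [17] and hidden random paths [18]. The main new step is to make one group of $O(\log^2K)$ scales withstand polynomially many (in $K$) queries.

Section 2 states the problems and Section 3 gives the algorithm. Section 4 constructs the functions used for the lower bounds, which are proved in Sections 5 and 6.

## 2. THE THREE PROBLEMS

Norms are Euclidean unless marked otherwise, and $B(x,r)$ is a closed ball. Let $\mathcal L$ be the class of 1-Lipschitz functions $f:\mathbb R^n\to\mathbb R$ with $f(0)-\inf f\le1$. Let $0<\varepsilon\le1/2$ and $0<\gamma<1$.

As in [3], $N_\varepsilon(x)=\{y:\|y-x\|_\infty\le\varepsilon\}$, $f_\varepsilon(x)$ is the mean of $f$ over $N_\varepsilon(x)$, and $\partial_\varepsilon f(x)$ is the convex hull of the generalised gradients $\partial f(y)$, $y\in N_\varepsilon(x)$. The *slope* of $f$ at $y$ is
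$$\operatorname{sl}f(y)=\limsup_{z\to y}\frac{(f(y)-f(z))_+}{\|z-y\|}.$$
It vanishes at local minimizers. We consider three problems.

- $P_S$: find $x$ with $\|\nabla f_\varepsilon(x)\|\le\gamma$. This is the test in [3].
- $P_M$: find $x$ such that $\operatorname{sl}f(y)\le\gamma$ for some $y\in N_\varepsilon(x)$.
- $P_G$: find $x$ with $\operatorname{dist}(0,\partial_\varepsilon f(x))\le\gamma$. This is Goldstein stationarity.

**Proposition 1.** Let $f\in\mathcal L$. Then $f_\varepsilon$ is 1-Lipschitz, $|f_\varepsilon-f|\le\sqrt n\,\varepsilon$, and $\nabla f_\varepsilon$ is $(\sqrt n/\varepsilon)$-Lipschitz. Every solution of $P_S$ or $P_M$ solves $P_G$.

*Proof.* The first two claims are immediate. Each partial derivative of $f_\varepsilon$ is the difference of the means of $f$ over two opposite faces, divided by $2\varepsilon$. This gives the third claim.

The vector $\nabla f_\varepsilon(x)$ is the mean of $\nabla f$ over $N_\varepsilon(x)$, so it lies in $\partial_\varepsilon f(x)$. Finally, if the least element $g$ of $\partial f(y)$ is non-zero, then $f$ decreases along $-g$ at rate at least $\|g\|$. Hence $\|g\|\le\operatorname{sl}f(y)$. □

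Our algorithm uses only values of $f$. In the lower bounds a *query* at $x$ returns the whole restriction of $f$ to $N_\varepsilon(x)$. It therefore supplies $f(x)$, $\partial f(x)$, $f_\varepsilon(x)$ and $\nabla f_\varepsilon(x)$ exactly. Only evaluations or queries are counted.

## 3. A TRAPPING ALGORITHM

The algorithm maintains a compact convex set $\Omega$, a point $x\in\Omega$, a point $a$ at distance $r$ from $x$, and a number $\sigma\ge0$. With $s=\gamma/4$, these define
$$\psi(z)=s(\|z-a\|-r)+\sigma\|z-x\|.$$

**Algorithm 1**

*Data:* $\gamma\in(0,1)$, $\delta>0$.

*Step 0:* Set $x=0$, $\sigma=0$, $r=(1+\delta)/s$ and $L=\lceil\log_2(1+1/\delta)\rceil$. Choose $a$ with $\|a\|=r$ and set $\Omega=B(a,4r)$.

*Step 1:* If $r<128\delta/\gamma$, stop. Otherwise set $\eta=\gamma/(8L)+8\delta/r$.

*Step 2:* Set $S=\{z\in\Omega:\|z-a\|=2r\}$, $b=2x-a$ and
$$\mu(z)=\eta r+s\|z-b\|^2/(16r).$$
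Evaluate $f$ on a smallest set $Z\subset S$ such that each $z\in S$ is within $\mu(z)/4$ of $Z$.

*Step 3:* (a) If $f(z)+\psi(z)\le f(x)-2\delta$ for some $z\in Z$, replace $(a,x)$ by $((a+z)/2,z)$ and go to Step 2.

(b) Otherwise replace $(\Omega,a,r,\sigma)$ by $(\Omega\cap B(a,2r),\,(a+x)/2,\,r/2,\,\sigma+\eta)$ and go to Step 1. □

**Theorem 1.** For all $n\ge1$ and $f\in\mathcal L$, each of $P_S$, $P_M$ and $P_G$ can be solved deterministically with at most $C(n,\gamma)K^{(n+1)/2}$ evaluations of $f$.

Two auxiliary results are needed.

**Proposition 2.** Let $g$ be 1-Lipschitz with $|g-f|\le\delta$. Throughout Algorithm 1 we have $\sigma\le\gamma/4$, $\operatorname{diam}\Omega\le8r$, and
$$g(z)+\psi(z)>g(x)\quad\text{for all }z\text{ on the boundary of }\Omega.\tag{3.1}$$

*Proof.* Step 3(b) occurs at most $L$ times. The terms $8\delta/r$ form a geometric progression with sum at most $\gamma/8$, so $\sigma\le\gamma/4$. The bound on the diameter is clear. Initially $\psi=3(1+\delta)$ on the boundary, which gives (3.1).

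Mark updated quantities by $+$. In case (a), $g(x^+)+\psi(x^+)\le g(x)$. The triangle inequality gives $\psi\le\psi(x^+)+\psi^+$ everywhere, so (3.1) is preserved.

In case (b),
$$\psi^+(z)-\psi(z)=s\bigl(\|z-a^+\|+r/2-\|z-a\|\bigr)+\eta\|z-x\|\ge0 .$$
It therefore suffices to check (3.1) on $S$. There
$$\|z-a^+\|^2=9r^2/4+\|z-b\|^2/4,\qquad\|z-a^+\|\le5r/2,\qquad\|z-x\|\ge r,$$
whence $\psi^+-\psi\ge\mu$. The function $g+\psi$ is 2-Lipschitz and exceeds $g(x)-4\delta$ on $Z$. Since $\mu\ge8\delta$, it exceeds $g(x)-\mu(z)$ at every $z\in S$. □

**Proposition 3.** Algorithm 1 uses at most $C(n,\gamma)L^{(n+1)/2}$ evaluations.

*Proof.* Case (a) lowers $f(x)$ by at least $sr$, while $f$ varies by at most $8r$ on $\Omega$. So it occurs at most $8/s$ times for each value of $r$.

If $n=1$ then $|Z|\le2$. Let $n\ge2$ and $\rho_j=2^j\sqrt\eta\,r$. Divide $S$ into the part with $\|z-b\|\le\rho_0$ and the parts with $\rho_{j-1}<\|z-b\|\le\rho_j$. On the $j$th part, $\mu/4\ge h_j:=s\rho_j^2/(256r)$. If this part is non-empty then $h_j\le\rho_j$. Since it lies on a sphere, it has an $h_j$-net of at most $C(n)(\rho_j/h_j)^{n-1}$ points. Summing the geometric series gives $|Z|\le C(n,\gamma)\eta^{-(n-1)/2}$, and $\eta\ge\gamma/(8L)$. □

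*Proof of Theorem 1.* Since $\psi(x)=0$, (3.1) shows that $g+\psi$ attains its minimum over the final set $\Omega$ at an interior point $y$. Thus
$$\operatorname{sl}g(y)\le s+\sigma\le\gamma/2,\qquad\|y-x\|\le1024\,\delta/\gamma.$$
For $P_M$, take $g=f$ and $\delta=\gamma\varepsilon/1024$, and return $x$.

For $P_S$, take $g=f_\varepsilon$ and $\delta=\sqrt n\,\varepsilon$. Choose a net of mesh $\gamma\varepsilon/(4\sqrt n)$ in $B(x,1024\delta/\gamma)$. By Proposition 1, one of its points has $\|\nabla f_\varepsilon\|\le3\gamma/4$. At each point of the net, estimate $\nabla f_\varepsilon$ to within $\gamma/8$ by Riemann sums on the faces of the cube, using cells of diameter at most $\gamma\varepsilon/(8\sqrt n)$. Return a point whose estimate has norm at most $7\gamma/8$. This last stage costs $C(n,\gamma)$ evaluations.

In both cases $L\le C(n,\gamma)K$. □

## 4. FUNCTIONS ASSEMBLED FROM PATTERNS

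From now on $n\ge2$ and $d=n-1$. The letters $c,C$, when used for constants, denote positive numbers depending only on $n$. The parameter $\Lambda$ is sufficiently large in terms of $n$, and $E=\exp(C_1\log^2\Lambda)$ with $C_1=C_1(n)$ large.

A *pattern* is a $C^1$ function $u(\tau,y)$ on $\mathbb R\times\mathbb R^d$ such that, with $g=\|\nabla_yu\|$,
$$|u|\le E,\qquad\nabla u\text{ is }E\text{-Lipschitz},\qquad g\le3\Lambda,\qquad-3\Lambda\le\partial_\tau u\le(g-2)_+.\tag{4.1}$$
It is *steep* at a point where $g\ge2/5$ or $\partial_\tau u\le-1$.

Set
$$\alpha=\frac{10^{-5}}n,\quad\omega=\frac\alpha n,\quad\theta=\frac1{100\Lambda},\quad\eta=4\theta^2,\quad J=\Bigl\lceil\frac1{10\sqrt n\,\eta}\Bigr\rceil,\quad\zeta=\frac\alpha{3J}.$$
Then $J\eta\le1/(9\sqrt n)$. Let $M=\lceil E\Lambda^5\rceil$, $s_j=M^{-2j}$ and $\ell_j=s_j/M$. The *cubes of level $j$*, for $1\le j\le J+1$, are the half-open cells of the grid $s_j\mathbb Z^n$. Inclusion defines parents and children. Cubes of level $J+1$ are *leaves*, and $x_Q$ is the centre of $Q$.

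Fix a smooth 1-periodic function $\varphi$ with $|\varphi|\le1$ and $-4\omega\le\varphi'\le1$, such that $\varphi'=1$ within $\omega$ of the integers. For a cube $Q$ of level $j$, let $\chi_Q:\mathbb R^n\to[0,1]$ be a rescaled copy of a fixed smooth cut-off. It has compact support in the interior of $Q$, and equals 1 at points of $Q$ at distance at least $\omega s_j$ from the boundary. Let $q=(1,\dots,1)$.

Each cube $Q$ receives a vector $G_Q$, starting with $G_Q=0$ at level 1. It is *active* if $\|G_Q\|\le1/5$. The children of an inactive cube inherit its vector.

For an active cube of level $j\le J$, let $e=(q+G_Q)/\|q+G_Q\|^2$. Let $U$ be a $d\times n$ matrix, determined by $G_Q$, whose rows are an orthonormal basis of $e^\perp$. Put
$$T_Qx=\Bigl(-\frac{\langle e,x-x_Q\rangle}{\ell_j},\ \frac{U(x-x_Q)}{\theta\ell_j}\Bigr).$$
Choose a pattern $u_Q$ and define, for $x\in Q$,
$$h_j(x)=\eta s_j\sum_{i=1}^n\varphi(x^i/s_j)+\theta^2\ell_j\,\chi_Q(x)\,u_Q(T_Qx).\tag{4.2}$$
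On inactive cubes the second term is omitted.

Let $Q'$ be a child of the active cube $Q$. Its *probe* is the point $X=T_Qx_{Q'}$, and $T_QQ'\subset B(X,1)$. Call $Q'$ *faint* if $\chi_Q(x_{Q'})<\zeta$. Put $\chi=0$ if $Q'$ is faint and $\chi=\chi_Q(x_{Q'})$ otherwise. Define $G_{Q'}=G_Q+\Delta_1+\Delta_2$, where
$$\Delta_1=\eta\bigl(\varphi'(x^i_{Q'}/s_j)\bigr)_{i=1}^n,\qquad\Delta_2=\chi\bigl(-\theta^2\partial_\tau u_Q(X)\,e+\theta U^T\nabla_yu_Q(X)\bigr).$$
The step from $Q$ to $Q'$ is *good* if $\chi<1$ or $u_Q$ is steep at $X$. Any function $F=h_1+\dots+h_J$ obtained in this way is called *assembled*.

**Proposition 4.** Every assembled $F$ is 1-Lipschitz, satisfies $|F|\le1/2$, and has a $(CE/\ell_J)$-Lipschitz gradient. Suppose $\|\nabla F(x)\|\le\alpha$, and let $Q_1\supset\dots\supset Q_{J+1}$ be the cubes containing $x$. Then $Q_1,\dots,Q_J$ are active, and fewer than $J/2$ of the $J$ steps are good.

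*Proof.* By (4.1), $|h_j|\le s_j$ and $\nabla h_j$ is $(CE/\ell_j)$-Lipschitz. This gives the bounds on $|F|$ and on the Lipschitz constant of $\nabla F$.

On a child of an active cube, $\nabla h_j$ differs from $\Delta_1+\Delta_2$ by at most $3\zeta$. Indeed, its variation over the child and the term involving $\nabla\chi_Q$ are each at most $CE/M\le\zeta$. The term dropped for a faint child is also at most $\zeta$. Hence, if $Q_j$ is active,
$$\|\nabla(h_1+\dots+h_j)(x)-G_{Q_{j+1}}\|\le\alpha.\tag{4.3}$$
Also $\|\Delta_1+\Delta_2\|\le0.05$, so $\|G_Q\|\le1/4$ always. Inactive levels contribute at most $\sqrt nJ\eta\le1/9$ to the norm of the gradient. Thus $F$ is 1-Lipschitz.

Let $\Pi(G)=\langle q,G\rangle+\|G\|^2/2$, and let $Q$ be active. The coordinates of $q+G_Q$ lie in $[4/5,6/5]$. If $\chi<1$, some coordinate of $\Delta_1$ equals $\eta$. Moreover,
$$\langle q+G_Q,\Delta_2\rangle=-\chi\theta^2\partial_\tau u_Q,\qquad\tfrac12\|\Delta_1+\Delta_2\|^2\ge\tfrac14\chi^2\theta^2g^2-\tfrac12n\eta^2 .$$
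It follows that
$$\Pi(G_{Q'})-\Pi(G_Q)\ge\theta^2\Bigl[\tfrac14\chi^2g^2-\chi\,\partial_\tau u_Q+3\cdot\mathbf 1_{\chi<1}\Bigr]-6n\omega\eta .$$
If $\chi<1$, the bracket is at least 2, because $\partial_\tau u_Q\le g$. If $\chi=1$, it is at least $g^2/8$, because $(g-2)_+\le g^2/8$. So the bracket is non-negative, and it is at least $1/50$ for a good step. Since $6n\omega\eta J\le\alpha$, after $k$ good steps we have
$$\Pi\ge k\theta^2/50-\alpha.\tag{4.4}$$

Suppose some $Q_j$ with $j\le J$ is inactive, and let $G$ be its vector. If every coordinate of $G$ were below $4\alpha$, the positive coordinates would contribute at most $5n\alpha$ to $\Pi(G)$. A negative coordinate $G^i$ contributes at most $-\frac34|G^i|$. By (4.4), $\|G\|_1\le12n\alpha<1/5$, a contradiction.

Thus some coordinate of $G$ is at least $4\alpha$. By (4.3), the same coordinate of $\nabla F(x)$ is at least $3\alpha-4\omega\eta J\ge2\alpha$, contrary to hypothesis.

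So $Q_1,\dots,Q_J$ are active and $\|G_{Q_{J+1}}\|\le2\alpha$. Then $\Pi\le3\sqrt n\,\alpha$, and (4.4) gives $k\le8000n\alpha J<J/2$. □

We have $J\le C\Lambda^2$ and $\log M\le C\log^2\Lambda$. For large $K$ we may therefore choose
$$\Lambda=c\sqrt K/\log K\quad\text{so that}\quad4\varepsilon\le s_{J+1}.\tag{4.5}$$
A query then meets at most $2^n$ leaves. We replace it by requests for the restriction of $f$ to each of these leaves. We also add a last query at the output point. An algorithm using $t$ queries thus makes at most $T=2^n(t+1)$ requests. A cube is *visited* once it contains a requested leaf.

## 5. DETERMINISTIC ALGORITHMS

**Theorem 2.** Let $n\ge2$ and $\gamma\le10^{-6}/n$, and let $K$ be sufficiently large in terms of $n$. Every deterministic algorithm that solves $P_M$ on $\mathcal L$ makes, for some $f\in\mathcal L$, at least
$$c\,K^{(n+1)/2}/(\log K)^{n+4}$$
queries.

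The proof rests on a way of answering many probes within one level. A member $u$ of a family $\mathcal U$ of patterns is *low at $X$* if $u(X')<\inf_{u'\in\mathcal U}u'(X')+1$ for some $X'\in B(X,1)$.

**Proposition 5.** There exist $N\ge c\Lambda^d/\log^3\Lambda$, a non-empty family $\mathcal U_0$ of patterns, and a rule with the following property. The rule receives arbitrary points $X_1,\dots,X_N$ one at a time, and responds to $X_i$ with a non-empty family $\mathcal U_i$ of patterns. For $l\le i$, the members of $\mathcal U_i$ that are low at $X_l$ are steep at $X_l$. The set of their restrictions to $B(X_l,1)$ does not depend on $i\ge l$.

*Proof.* (a) *Notation.* Write $X_l=(\tau_l,y_l)$. Let $\lambda(i)$ be the exponent of 2 in $i$, and let $[i]_k=2^k\lfloor i/2^k\rfloor$. Put
$$R_i=\Lambda^{2+\lambda(i)},\quad r_i=1000R_i/\Lambda,\quad H_i=2\sum_{j=1}^iR_j,\quad H_*=40H_N,\quad\mu=100\Lambda .$$
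Let $j=[i]_k$. Each index in $(j,i]$ has $\lambda<k$, and at most $2^{k-1-h}$ of them have $\lambda=h$. Hence
$$H_i-H_j\le4\Lambda^{1+k},\qquad\text{and}\quad R_j\ge\Lambda^{2+k}\ \text{ if }j\ge1.\tag{5.1}$$

Define
$$\Phi_i(p)=\sum_{l\le i}\min\Bigl\{1,\frac{r_i^d}{\|p-y_l\|^d}\Bigr\},\qquad\Psi_i(X)=\sum_{l<i}\min\Bigl\{1,\frac{r_i^d}{\|X-X_l\|^d}\Bigr\}.$$
Choose small constants $c_0,c_1,c_2$, in this order. Set $\vartheta=c_1/\log^2\Lambda$ and $N=\lfloor c_2\Lambda^d/\log^3\Lambda\rfloor$.

Let $\mathcal P_0=\mathbb R^d$. Let $\mathcal P_i$ consist of the points $p$ with $\Phi_i(p)\le\vartheta$ that are within $R_i$ of a point of $\mathcal P_{i-1}$. Each $p\in\mathcal P_i$ has ancestors $p_j\in\mathcal P_j$, $j\le i$, with $\|p-p_j\|\le(H_i-H_j)/2$. Also $\|p-y_l\|>r_i$ for $l\le i$.

We use two elementary estimates. Let $\Gamma$ be a ray from $X_0$ with direction $(\pm1,v)$, where $v$ is uniform on a ball of radius at least $1/2$ contained in the unit ball. Then
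$$\Pr\{\operatorname{dist}(X,\Gamma)\le h\}\le C\bigl(h/\|X-X_0\|\bigr)^d,\tag{5.2}$$
because the relevant $v$ form a set of diameter at most $Ch/\|X-X_0\|$. Next, suppose at most $N$ random variables $Y_l\in[0,1]$ satisfy $\Pr\{Y_l>h\}\le\phi_l/h$. Splitting the tail integral at $h=N^{-2}$ gives
$$\mathbb E\sum Y_l\le1/N+2\log N\sum\phi_l.\tag{5.3}$$

(b) *The rule.* A *track of generation $i$* is a Lipschitz pair $\xi:\mathbb R\to\mathbb R^d$, $a:\mathbb R\to\mathbb R$ with three successive phases:

- both functions are constant, with $a=H_*$;
- $\|\xi'\|\le1$ and $-\Lambda\le a'\le-2$ almost everywhere;
- from its *stopping time* onwards, $a=-H_i$ and $\xi$ is a constant point of $\mathcal P_i$.

Its height function is $b(\tau,y)=a(\tau)+\Lambda\|y-\xi(\tau)\|$.

We define families $\mathcal C_i$ of tracks and numbers $z_i=\inf_{\mathcal C_i}b(X_i)$. A track *clears* $X_l$ if $b(X_l)\ge z_l+\mu$. Let $\mathcal C_0$ contain all tracks of generation 0. The family $\mathcal C_i$ consists of:

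- all tracks of generation $i$ that clear $X_1,\dots,X_{i-1}$;
- one prolongation of each track of $\mathcal C_{i-1}$. From the old stopping time it moves for a time $R_i$ with $\xi'=v$ and $a'=-2$, and then stops. The vector $v$ is chosen in (d).

No track is ever altered before its stopping time. In particular $z_l\le0$, since some track of $\mathcal C_0$ stops exactly at $X_l$.

(c) *Bounds on $z_l$.* Let $i\ge1$, $p\in\mathcal P_i$ and $\rho=\|y_l-p\|$. Whenever $z_l$ has been defined,
$$z_l+H_i\le\Lambda\rho/4\quad\text{if }l\le i,\tag{5.4}$$
$$z_l+H_i\le200R_i\quad\text{if }\rho\le20R_i,\tag{5.5}$$
$$z_l+H_i\le8\rho\quad\text{if }\rho\le10R_i\text{ and }\Psi_i(X_l)\le c_0.\tag{5.6}$$
We prove these by induction on $i$.

Let $k$ be the least integer greater than $\lambda(i)$ with $\rho\le250\Lambda^{1+k}$, and let $j=[i]_k<i$. If $j\ge1$, (5.1) gives $\|y_l-p_j\|\le r_j/2$, so $\Psi_j(X_l)\le2^d\vartheta\le c_0$. By (5.6) for $j$, we have $z_l+H_j\le8\|y_l-p_j\|$. This also holds for $j=0$. Hence
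$$z_l+H_i\le8\rho+20\Lambda^{1+k}.$$
If $\rho\le20R_i$, then $k=\lambda(i)+1$, and (5.5) follows. If $l\le i$, then $\rho>250\Lambda^k$, either by minimality of $k$ or because $\rho>r_i$. This gives (5.4).

The hypothesis of (5.6) forces $l\ge i$. Consider the broken line through $X_l$, $(\tau_l+2\rho,y)$ and $(\tau_l+4\rho,p)$, with $y$ uniform on $B(p,\rho)$. The values of $\Psi_i$ at its ends are at most $c_0$ and $\vartheta$. By (5.2), for some $y$ it keeps a distance at least $r_i$ from every $X_k$, $k<i$.

Make this line a track. Along it, $a$ falls at rate 2 from $8\rho-H_i$ to $-H_i$, and the track then stops at $p$. Before $\tau_l$, put $\xi=y_l$ and let $a$ fall from $H_*$ at rate $\Lambda$. For $k<i$, write $\rho_k=\|y_k-p\|$. Whether $\tau_k$ precedes or follows $\tau_l$,
$$b(X_k)\ge\min\bigl\{H_*,\ -H_i+\Lambda\max(r_i,\rho_k-10R_i)\bigr\}.$$
The track clears $X_k$, by (5.5) if $\rho_k\le20R_i$ and by (5.4) otherwise. So it lies in $\mathcal C_i$. Its prolongations all have $b(X_l)=8\rho-H_i$, which proves (5.6).

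(d) *Prolongation.* Suppose a track of $\mathcal C_{i-1}$ stops at $X_0=(\tau_0,p)$. We find $v$ such that $p+R_iv\in\mathcal P_i$ and the prolongation clears every $X_l$ with $l<i$ and $\tau_l\ge\tau_0$.

Take $v$ uniform on the unit ball, and let $\Gamma$ be the ray from $X_0$ with direction $(1,v)$. With positive probability, all of the following hold.

1. $\Phi_i(p+R_iv)\le\vartheta$.
2. $\operatorname{dist}(X_l,\Gamma)\ge1000\|X_l-X_0\|/\Lambda$ for all $l<i$.
3. For every $j\ge1$ of the form $[i-1]_k$,
$$\sum_{l<j}\min\{1,\ r_j^d/\operatorname{dist}(X_l,\Gamma)^d\}\le2^{-d}c_0 .$$

Indeed, by (5.3) the expectation in 1 is at most $1/N+CN\Lambda^{-d}\log N\le\vartheta/4$. By (5.2), condition 2 fails with probability at most $CN\Lambda^{-d}\le1/4$. In 3 there are $O(\log N)$ values of $j$. For each, $\|p-p_j\|\le r_j/2$, so $\Psi_j(X_0)\le2^d\vartheta$. By (5.2) and (5.3), each sum has expectation at most $1/N+C\vartheta\log N$. Thus 3 fails with probability at most $1/4$.

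Fix such a $v$. Let $l<i$, $t=\tau_l-\tau_0\ge0$ and $\rho=\|y_l-p\|>r_{i-1}\ge10\mu$. If $t\ge R_i$, clearance follows from (5.4) at the new stopping point. Otherwise put $D=\|y_l-p-tv\|\ge\operatorname{dist}(X_l,\Gamma)$. We need
$$\Lambda D\ge z_l+H_{i-1}+2t+\mu.\tag{5.7}$$
If $\rho>2t$, then $D\ge\rho/2$ and (5.4) suffices.

Suppose $\rho\le2t$, so that $t\ge5\mu$. Choose $k\ge0$ with $\Lambda^{1+k}<t\le\Lambda^{2+k}$, and let $j=[i-1]_k$. By (5.1), $H_{i-1}-H_j\le4t$ and $\|y_l-p_j\|\le4t$. Also $t\le R_j$ if $j\ge1$.

If $j=0$ or $\Psi_j(X_l)\le c_0$, the right side of (5.7) is at most $39t$, by $z_l\le0$ or by (5.6). Condition 2 gives $\Lambda D\ge1000t$.

Otherwise condition 3 forces $D\ge r_j/2$, since $\Psi_j\le c_0$ within $r_j/2$ of $\Gamma$. Then $\Lambda D\ge500R_j$, whereas (5.5) bounds the right side of (5.7) by $207R_j$. This completes the definition of the families $\mathcal C_i$.

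(e) *Patterns.* By (5.4), a track of $\mathcal C_l$ that stops by time $\tau_l+2$ clears $X_l$. By (d), prolongation preserves clearance, and all tracks introduced later clear $X_l$. Hence, for $i\ge l$, the tracks of $\mathcal C_i$ that do not clear $X_l$ stop after $\tau_l+2$. Their restrictions to $(-\infty,\tau_l+2]$ form a set independent of $i$. Since they have $a(\tau_l)<\mu$, they are in their second phase throughout $[\tau_l-2,\tau_l+2]$.

Convolve $a$ and $\xi$ with a fixed smooth probability density on $[-1,1]$, obtaining $\bar a$ and $\bar\xi$. Let $\varrho$ be a mollification, at radius $1/2$, of $s\mapsto\min\{\Lambda(s-1)_+,2H_*\}$. Let $\mathcal U_i$ consist of the functions
$$u(\tau,y)=\bar a(\tau)+\varrho(\|y-\bar\xi(\tau)\|)$$
arising from $\mathcal C_i$. We have
$$\partial_\tau u=\bar a'-\langle\bar\xi',\nabla_yu\rangle,\qquad\bar a'\le-2\|\bar\xi'\|,\qquad\|\bar\xi'\|\le1.$$
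Together with $H_*\le\exp(C\log^2\Lambda)$, these give (4.1).

Each $u$ is $3\Lambda$-Lipschitz and within $4\Lambda$ of $a+\min\{\Lambda\|y-\xi\|,2H_*\}$. On $B(X_l,1)$, the infimum of the family is therefore at most $z_l+7\Lambda$, while a clearing track gives at least $z_l+93\Lambda$. So only non-clearing tracks give low patterns, and their restrictions to this ball do not depend on $i$. For them $\bar a'(\tau_l)\le-2$, so $\partial_\tau u\le g-2$ at $X_l$. They are thus steep at $X_l$. □

*Proof of Theorem 2.* Run a separate copy of the rule for each pair $(Q,G)$, where $Q$ has level at most $J$ and $\|G\|\le1/5$. Whenever one of the first $N$ visited children of $Q$ is first visited, send its probe, computed with $G_Q=G$, to the copy for $(Q,G)$. Do this for every $G$.

Let $f$ be the infimum of all assembled functions in which each $u_Q$ belongs to the current family for $(Q,G_Q)$. By Proposition 4, $f\in\mathcal L$. Answer each request with the updated $f$.

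We show that these answers never change. For $Q$ of level $j$, let $V_{Q,G}$ be the infimum of $h_j+\dots+h_J$ on $Q$, given $G_Q=G$, with $V=0$ on leaves. On a child $Q'$ of an active cube,
$$V_{Q,G}(x)=\inf_u\{h_j(x)+V_{Q',G'}(x)\},\tag{5.8}$$
where $h_j$ and $G'$ are determined by the restriction of $u$ to the unit ball about the probe.

If $Q'$ is faint, $G'$ is independent of $u$. Then (5.8) depends on the family only through its pointwise infimum on that ball.

If $Q'$ is not faint, then $\chi_Q\ge\zeta/2$ on $Q'$, while $|V_{Q',G'}|\le2s_{j+1}\le\zeta\theta^2\ell_j/10$. A pattern that is not low then exceeds the infimum in (5.8) by at least $\zeta\theta^2\ell_j/4$.

In both cases only the restrictions of the low patterns matter. These never change after $Q'$ is visited, either by Proposition 5 or because the family is no longer updated. Downward induction on $j$ shows that $f$ stays fixed on requested leaves.

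Suppose $T<NJ/2$, and let $x$ lie in a requested leaf. Call a step $Q\to Q'$ on its path *late* if $N$ other children of $Q$ were visited before $Q'$. Each late step accounts for $N$ requests that leave the path there. So fewer than $J/2$ steps are late.

Let $F$ be one of the assembled functions defining $f$, with $F(x)<f(x)+\zeta\theta^2\ell_J/4$. At any step from an active cube that is not late, either the child is faint or the pattern used by $F$ is low. In either case the step is good. Proposition 4 gives $\|\nabla F(x)\|>\alpha$.

For small $h>0$, choose such an $F$ with $F(x)\le f(x)+h^2$, and move a distance $h$ along $-\nabla F(x)$. At the resulting point,
$$f\le F\le f(x)-\alpha h+O(h^2),$$
uniformly in $F$. Thus $\operatorname{sl}f(x)\ge\alpha>\gamma$ on every requested leaf, and the output does not solve $P_M$.

Therefore $T\ge NJ/2\ge c\Lambda^{n+1}/\log^3\Lambda$, and (4.5) completes the proof. □

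## 6. STOCHASTIC ALGORITHMS

The function just constructed has concave creases, which may contain solutions of $P_G$. It also depends on the algorithm. For $P_G$ and for randomized algorithms we need a single random pattern in each cube.

**Theorem 3.** Let $n\ge4$, $m=\lfloor n/2\rfloor$ and $\gamma\le10^{-6}/n$, and let $K$ be sufficiently large in terms of $n$. Suppose a randomized algorithm makes at most $t$ queries and solves $P_G$ with probability at least $1/2$ for every continuously differentiable $f\in\mathcal L$. Then
$$t\ge c\,K^{(m+3)/4}/(\log K)^{(m+5)/2}.$$
The same bound holds for $P_S$ and $P_M$.

We first build a random function on $\mathbb R^m$ with a hidden minimizer. The symbols $\lambda(i)$ and $[i]_k$ keep their meaning, but $N$, $R_i$ and $H_i$ are redefined. Put
$$\beta=\sqrt\Lambda,\quad N=\lfloor c_3\beta^{m-1}/\log\beta\rfloor,\quad R_i=\beta^{2+\lambda(i)},\quad H_i=\sum_{j=1}^i(R_j+1),$$
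with $c_3$ small. As in (5.1), $H_i-H_{[i]_k}\le2\beta^{1+k}$.

Let $v_1,\dots,v_N$ be independent unit vectors, each uniform on the cap of angular radius $0.1$ about the first coordinate vector $e_1$. Let $p_0=0$ and $p_i=p_{i-1}+R_iv_i$. Let $S_0=\mathbb R^m$, and let $S_i$ be the convex hull of $B(p_{i-1},1)\cup B(p_i,100R_i/\beta)$. Define
$$b_i(y)=\|y-p_i\|-H_i+\Lambda\operatorname{dist}(y,S_i),\qquad w_i=\min_{0\le j\le i}b_j,\qquad w=w_N .$$
Each $b_i$ is convex. By the triangle inequality,
$$b_j\ge b_i-\Lambda\operatorname{dist}(\cdot,S_i)+1\qquad(j<i).\tag{6.1}$$

Let $Z_i$ be the set of $y$ such that $0<\|y-p_{i-1}\|\le2R_i$ and the angle between $y-p_{i-1}$ and $v_i$ is at most $120/\beta$. Note that $B(p_i,\beta)\subset Z_i$. A bar will denote averaging over cubes of half-side $1/(100\sqrt n\,\Lambda)$.

**Proposition 6.**

(i) If $i\ge1$ and $b_i(y)\le w_{i-1}(y)+1$, then $B(y,2)\subset Z_i\cup B(p_{i-1},\beta)$.

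(ii) $\|\nabla\bar w(y)\|\ge2/5$ whenever $\|y-p_N\|\ge1$.

(iii) For each $y$ and $k$, $\Pr\{y\in Z_k\cup\dots\cup Z_N\mid v_1,\dots,v_{k-1}\}\le1/(2N)$.

*Proof.* (i) We first show that
$$w_i(y)\le-H_i+\beta\|y-p_i\|.\tag{6.2}$$
Let $t=\|y-p_i\|$, let $k\ge0$ be least with $t\le50\beta^{1+k}$, and let $j=[i]_k$. Then $y\in S_j$, so $b_j(y)\le-H_i+t+2(H_i-H_j)$. The last term vanishes if $k=0$. Otherwise it is at most $4\beta^{1+k}\le0.08\beta t$. This proves (6.2).

Now let $t=\|y-p_{i-1}\|$. The hypothesis and (6.2) give $\Lambda\operatorname{dist}(y,S_i)\le2+(\beta+1)t$. Every point of $S_i$ is within $1+100s/\beta$ of $p_{i-1}+sv_i$ for some $s\in[0,R_i]$. So, for some such $s$, the distance $D=\|y-p_{i-1}-sv_i\|$ satisfies
$$D\le2+(2t+100s)/\beta,\qquad s\le t+D.$$
Hence $D\le3+110t/\beta$. If $y'\in B(y,2)$ and $t'=\|y'-p_{i-1}\|\ge\beta$, then $y'$ is within $116t'/\beta$ of $p_{i-1}+sv_i$. It therefore lies in $Z_i$.

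(ii) Let $I=\{j:b_j(y)\le w(y)+1/2\}$ and $i=\max I$. On the ball $B_y=B(y,1/(100\Lambda))$, which contains the averaging cube, $w=\min_{j\in I}b_j$.

Suppose $I=\{i\}$. Then $\|y-p_i\|\ge1$: this is the hypothesis if $i=N$, and follows from (6.1) and $B(p_i,1)\subset S_{i+1}$ otherwise. Since $\bar b_i$ is convex and within $0.02$ of $b_i$,
$$\|\nabla\bar w(y)\|=\|\nabla\bar b_i(y)\|\ge\frac{\bar b_i(y)-\bar b_i(p_i)}{\|y-p_i\|}\ge0.96.\tag{6.3}$$

Suppose $I\ne\{i\}$. Then (i) applies, and (6.1) gives $\operatorname{dist}(y,S_i)\ge1/(2\Lambda)$. Let $\nu$ be the gradient of $\operatorname{dist}(\cdot,S_i)$ at $y$. Let $\hat y$ be the unit vector along $y-p_{i-1}$, and put $h=\hat y+\nu/4$.

Since $p_{i-1}\in S_i$, we have $\langle\nu,\hat y\rangle\ge0$. On $B_y$ the gradient of the distance differs from $\nu$ by at most $0.04$. Hence $\langle\nabla b_i,h\rangle\ge0.2\Lambda-5/4\ge1/2$ there.

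Let $j\in I$ with $j<i$. If $\|y-p_{i-1}\|\le2\beta$, then $B_y\subset S_{i-1}$, and $j=i-1$ by (6.1). Note that $\|y-p_{i-1}\|>1$, since $y\notin S_i$.

Otherwise $B_y\subset Z_i$. For $z\in B_y$, both $z-p_j$ and $\hat y$ are then within angle $0.12$ of $e_1$. When $j\ge1$, this gives $\langle z-p_j,v_j\rangle>0$, and so $\operatorname{dist}(z,S_j)=(\|z-p_j\|-100R_j/\beta)_+$.

In both cases, for almost every $z\in B_y$, the vector $\nabla b_j(z)$ has norm at least 1 and points along $z-p_j$. It makes an angle at most $0.24$ with $\hat y$, so $\langle\nabla b_j(z),h\rangle\ge1/2$. Averaging, and using $\|h\|\le5/4$, proves (ii).

(iii) Given $v_1,\dots,v_{i-1}$, the probability that $y\in Z_i$ is at most $C\beta^{1-m}$. It is zero unless $\|y-p_{i-1}\|\le2R_i$. Step $i$ increases the first coordinate by at least $0.99R_i$, so at most five indices with a given value of $R_i$ satisfy this last inequality. There are $O(\log\beta)$ such values. The total is at most $C\beta^{1-m}\log\beta\le1/(2N)$. □

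We next insert $w$ at every critical point of a periodic function.

**Proposition 7.** There exist a pattern $u$, determined by $v_1,\dots,v_N$, and a fixed map $\pi:\mathbb R^n\to\mathbb R^m$ with the following property. If $1\le k\le N$ and $\pi(X)\notin Z_k\cup\dots\cup Z_N$, then $u$ is steep at $X$, and its restriction to $B(X,1)$ is determined by $v_1,\dots,v_k$.

*Proof.* Let $H=H_N$ and $A=10nH$. We have $-H\le w(z)\le\|z\|$, and Proposition 6(i) gives $w(z)=\|z\|$ for $\|z\|>2H$. Put
$$w^*(z)=\max\{w(z)+A,\ 2\|z\|_1\}.$$
For $\|z\|\le4H$ this equals $w+A$. For $\|z\|>2H$ it equals the convex function $\max\{\|z\|+A,2\|z\|_1\}$, to which the argument of (6.3) applies. So Proposition 6(ii) holds for $w^*$. The function $w^*-2\|\cdot\|_1$ takes values in $[0,A]$ and vanishes for $\|z\|\ge A$.

Let $P=100A$ and $V(y)=2\sum_{i=1}^d\operatorname{dist}(y^i,2P\mathbb Z)$. Tile $\mathbb R^d$ by half-open cubes of side $P$ centred on $P\mathbb Z^d$. In coordinates $z$ centred on a tile, $V$ is a constant plus $2\sum\pm|z^i|$.

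Since $d\ge2m-1$, we can select $m$ coordinates with the same sign $\varsigma$. Call them $z'$, and call the remaining coordinates $z''$. On the tile, add to $V$ the term
$$\varsigma\,\min\{1,(3-8\|z''\|_\infty/P)_+\}\,\bigl(w^*(z')-2\|z'\|_1\bigr).$$
This term vanishes within $P/8$ of the boundary of the tile. Call the resulting function $W$, and put $u(\tau,y)=\bar W(y)$ and $\pi(\tau,y)=z'$. Since $H\le\exp(C\log^2\Lambda)$, (4.1) holds.

If some $|z^i|\ge P/5$, then on the averaging cube $\partial_iV$ is constantly $2$ or constantly $-2$. The added term changes it by at most $8A/P$, so $u$ is steep.

Otherwise, on the averaging cube, $W$ is $\varsigma w^*(z')$ plus a function of $z''$. Since $z'\notin Z_N$, we have $\|z'-p_N\|\ge1$, and $u$ is again steep.

Finally, for $i>k$ we have $Z_i\cup B(p_{i-1},\beta)\subset Z_i\cup Z_{i-1}$. Proposition 6(i) then gives $w=w_k$ on $B(z',2)$. This determines $u$ on $B(X,1)$. □

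*Proof of Theorem 3.* Let $f$ be assembled from independent copies of this pattern, one for each cube. By averaging over the random choices of the algorithm, we may assume that it is deterministic and succeeds with probability at least $1/2$ for this random $f$.

Process each request from level 1 downwards. The first visit to a child of an active cube $Q$ produces a probe $X$ of $Q$. Suppose it is the $k$th probe of $Q$, and that $Q$ has not yet been *opened*.

- If $k\le N$ and $\pi(X)\notin Z_k\cup\dots\cup Z_N$, disclose this fact and $v_k$.
- If $k\le N$ and $\pi(X)$ lies in that union, call the probe *lucky* and open $Q$.
- If $k=N+1$, open $Q$.

Opening a cube discloses all its vectors. By Proposition 7, the disclosed information determines every answer and every vector $G_Q$ needed to continue.

Given everything disclosed so far, the vectors of an unopened cube have their original law, conditioned on $v_1,\dots,v_{k-1}$ and on $k-1$ specified points avoiding $Z_k\cup\dots\cup Z_N$. By Proposition 6(iii), the latter event has conditional probability at least $1/2$. So each probe is lucky with conditional probability at most $1/N$.

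A request produces at most one probe that is not the first probe of its cube. Hence at most $T/N$ cubes are opened by an $(N+1)$st probe. In expectation, at most $T/N$ are opened by a lucky probe other than the first.

It remains to count lucky first probes. For request number $r$, list the first probes that it produces in order of level. Let $Y_r$ be the maximum, over $\ell\ge0$, of the number of lucky ones among the first $\ell$ of these, minus $\ell/4$. Then
$$\mathbb EY_r\le\sum_{\ell\ge1}\ell\,2^\ell N^{-\lceil\ell/4\rceil}\le C/N .$$
On the path to any requested leaf, the cubes first probed by request $r$ form an initial segment of that list. So at most $J/4+\sum_rY_r$ cubes on the path are opened by their first probe. Altogether, every such path contains at most $J/4+Y$ opened cubes, where $Y\ge0$ and $\mathbb EY\le CT/N$.

By Proposition 4 and (4.5), $\nabla f$ varies by at most $CE/M\le\alpha/2$ on any $N_\varepsilon(x)$. A solution $x$ of $P_G$ therefore has $\|\nabla f(x)\|\le\alpha$. By Proposition 4, its cubes of levels $1,\dots,J$ are active, and more than $J/2$ steps on its path are not good. By Proposition 7, each of those steps starts at an opened cube.

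Success thus requires $Y\ge J/4$. Markov's inequality gives
$$T\ge cNJ\ge c\Lambda^{(m+3)/2}/\log\Lambda .$$
The result follows from (4.5) and Proposition 1. □

## 7. CONCLUSION

For fixed dimension and tolerance, the test used in adaptive smoothing can be passed with $O(K^{(n+1)/2})$ values of $f$, with numerical integration needed only at the last stage. For $n\ge2$ and small tolerance, this exponent is exact for the deterministic location of a point of small slope.

For $n\ge4$ and small tolerance, the average work per halving of $\varepsilon$ must grow without bound in the worst case, even with Monte-Carlo sampling. No estimate of the form $C(n,\gamma)K^p$, with $p$ independent of $n$, holds for any of the three problems.

We have not determined the exact exponents for $P_S$ and $P_G$, or the randomized exponent for $P_M$. For $n\ge4$ and small tolerance they lie between $(\lfloor n/2\rfloor+3)/4$ and $(n+1)/2$. For $n=2,3$, our results do not exclude a cost of order $K$ in these cases.

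## REFERENCES

1. Clarke, F.H., "Generalized gradients and applications", Trans. Amer. Math. Soc., Vol 205, pp 247-262, 1975.
2. Goldstein, A.A., "Optimization of Lipschitz continuous functions", Mathematical Programming, Vol 13, pp 14-22, 1977.
3. Mayne, D.Q. and Polak, E., "Non-differentiable optimization via adaptive smoothing", Memorandum UCB/ERL M82/87, University of California, Berkeley, 1982.
4. Zhang, J., Lin, H., Jegelka, S., Sra, S. and Jadbabaie, A., "Complexity of finding stationary points of nonconvex nonsmooth functions", Proc. ICML, 2020.
5. Davis, D., Drusvyatskiy, D., Lee, Y.T., Padmanabhan, S. and Ye, G., "A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions", Proc. NeurIPS, 2022.
6. Lin, T., Zheng, Z. and Jordan, M.I., "Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization", arXiv:2209.05045, 2022.
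7. Kornowski, G., "The complexity of finding stationary points in nonsmooth nonconvex optimization", arXiv:2609.17780, 2026.
8. Kornowski, G. and Shamir, O., "Oracle complexity in nonsmooth nonconvex optimization", arXiv:2104.06763, 2021.
9. Kornowski, G., "The exponential price of determinism in nonsmooth nonconvex optimization", arXiv:2609.23837, 2026.
10. Ding, Y. and Yuan, Y., "Exponential deterministic query complexity of Goldstein stationarity", arXiv:2609.38082, 2026.
11. Kornowski, G. and Shamir, O., "On the complexity of finding small subgradients in nonsmooth optimization", arXiv:2209.10346, 2022.
12. Vavasis, S.A., "Black-box complexity of local minimization", SIAM Journal on Optimization, Vol 3, pp 60-80, 1993.
13. Bubeck, S. and Mikulincer, D., "How to trap a gradient flow", Proc. COLT, 2020.
14. Hollender, A. and Zampetakis, M., "The computational complexity of finding stationary points in non-convex optimization", arXiv:2310.09157, 2023.
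15. Nash, J., "$C^1$ isometric imbeddings", Annals of Mathematics, Vol 60, pp 383-396, 1954.
16. Deville, R. and Matheron, É., "Infinite games, Banach space geometry and the eikonal equation", Proc. London Math. Soc., Vol 95, pp 49-68, 2007.
17. Nemirovski, A.S. and Yudin, D.B., "Problem Complexity and Method Efficiency in Optimization", Wiley, 1983.
18. Aldous, D., "Minimization algorithms and random walk on the $d$-cube", Annals of Probability, Vol 11, pp 403-413, 1983.
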